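# The Sharp $L_2$ Rate of Convergence for Event History Regression with Long Follow-up and Internal Covariates

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose that $n$ independent subjects move among finitely many states during a period of length $\tau$, and that their bounded log-intensities are fitted by maximum likelihood in a space of dimension $D$. For fixed $\tau$ and external covariates, Huang & Stone (1998) obtained the variance term $D/n$. We determine this term uniformly in $n$, $\tau$ and $D$, with no condition on the distribution of the covariates. In the empirical norm it is $D/(n\tau)$ for external covariates, even when $n=1$. If the covariates may respond to earlier events, it is larger by the factor $L=\log\min(\tau,n\tau/D)$, and no estimate can avoid this factor. We also find the constants. As $D$ and $L$ grow, the worst-case deviance risk of maximum likelihood is asymptotic to $DL/(n\tau)$, while the minimax risk is asymptotic to one quarter of this. An explicit estimate attains the minimax constant. The theorem of Huang & Stone is recovered as a special case.

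*Key words:* counting process, defensive forecasting, internal covariates, maximum likelihood, minimax constant, repeated events, semi-Markov process

## 1. Introduction

A study of repeated events can gain information by enrolling more subjects or by following each subject for longer. In a long study the covariates often react to the events. A dose is adjusted after each relapse, for example, or a maintenance schedule after each failure. Such covariates are called internal. This paper asks how accurately the transition intensities can be estimated from $n$ subjects followed for time $\tau$, and what is lost when the covariates are internal.

Let $1,\ldots,K$ be the states. We consider only pairs $w,y$ for which a transition from $w$ to $y$ is possible, and we allow $y=w$. Subject $i$ has a filtration $(\mathcal F_{it})_{0\le t\le\tau}$, and $N_{iwy}$ counts its observed transitions from $w$ to $y$. Let $I_{iw}(t)$ indicate that the subject is under observation and in state $w$ just before time $t$. Let $Z_i(t)$ consist of the time since its last transition and its current covariates. The processes $I_{iw}$ and $Z_i$ are predictable, and $N_{iwy}$ has intensity
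$$I_{iw}(t)\exp\alpha_{wy}(Z_i(t)).$$
The covariates are *external* if, given all covariate paths and censoring times, the subjects evolve as independent semi-Markov processes with these transition intensities. We assume this only where we say so.

For a vector of functions $a=(a_{wy})$, write
$$\int a\,dN=\sum_{i,w,y}\int_0^\tau a_{wy}(Z_i(t))\,dN_{iwy}(t),\qquad \int a\,d\mu=\sum_{i,w,y}\int_0^\tau a_{wy}(Z_i(t))I_{iw}(t)\,dt.$$
The same notation is used for arrays of predictable processes, and $\mu_i$ denotes the part of $\mu$ due to subject $i$. The log-likelihood, which is a partial likelihood when the covariates are internal (Andersen *et al.*, 1993), is
$$l(a)=\int a\,dN-\int e^a\,d\mu .$$

Huang & Stone (1998, th. 2.2) maximized $l$ over a linear space of dimension $D$. They showed that the squared $L_2$ error is $O_P(\rho_\infty^2+D/n)$, where $\rho_\infty$ is the uniform approximation error. They assumed identically distributed subjects, a fixed $\tau$, and external covariates with densities bounded away from zero and infinity.

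We prove a bound that contains theirs and holds uniformly in $n$ and $\tau$. Its variance term is $D/(n\tau)$ for external covariates. For internal covariates this is multiplied by at most the logarithm of the length of time over which a subject remembers its past. We show that the logarithm is necessary, and we find its exact coefficient for maximum likelihood. When the memory is unrestricted, we construct an estimate whose worst-case risk is smaller by a factor of four, and we prove that this factor is the best possible.

Later work on extended linear models (Huang, 2001; Huang & Su, 2021) and on marker-dependent counting processes (Comte *et al.*, 2011) also measures the information in censored data by the number of subjects. Martingale methods allow general predictable covariates (van de Geer, 1995; Hansen *et al.*, 2015). They rely on entropy bounds or on a lower bound for the Gram matrix, and uniform entropy costs a logarithm of the total sample size. In regression, Ziemann & Tu (2022) and Tu *et al.* (2024) obtained rates in terms of the total length of dependent trajectories under hypercontractivity or small-ball conditions.

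The closest work on feedback concerns linear regression with adaptively chosen regressors. There the logarithmic upper bound goes back to Lai & Wei (1982); see also Abbasi-Yadkori *et al.* (2011). Lattimore (2023) and Khamaru *et al.* (2021) gave lower bounds of the same order. Our lower bound adapts their idea of steering the covariate by the current estimate. To our knowledge, the dependence on memory alone and the exact constants $1$ and $1/4$ are new. We also borrow the variational smoothing argument of Audibert & Catoni (2011) and Oliveira (2016), and the defensive forecasting of Vovk *et al.* (2005). Our forecast is related to the second-order weighting scheme of Koolen & van Erven (2015).

Section 2 states the results, and section 3 gives the inequalities on which they rest. Sections 4, 5 and 6 contain the proofs of the three theorems. Two technical arguments are placed in the appendix.

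Set $\|a\|_\infty=\max_{w,y}\sup_z|a_{wy}(z)|$ and $\log^+x=\max(\log x,0)$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $K$ and the bound $B$ below. Maximizers are chosen measurably.

## 2. Statement of results

### 2.1. Maximum likelihood estimation

Set $V(a)=\int a^2d\mu$, and let $\bar V$ be the non-random quadratic form $\bar V(a)=EV(a)$. The empirical and theoretical norms are given by
$$\|a\|_n^2=V(a)/(n\tau),\qquad \|a\|^2=\bar V(a)/(n\tau).$$
Apart from the division by $\tau$, these are the norms of Huang & Stone. Let $G$ be any linear space of bounded vectors $g=(g_{wy})$, of dimension $D\ge1$.

**Condition 1**
*The filtrations of the subjects are independent, $\tau\ge1$, and $\|\alpha\|_\infty\le B$.*

**Condition 2**
*The number $b\in[1,\tau]$ is such that, for all $i$, all $s\le t$ and all $g\in G$ with $\|g\|_\infty\le1$,*
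$$\Big|E\Big(\int_{(s,t]}g^2d\mu_i\,\Big|\,\mathcal F_{is}\Big)-E\int_{(s,t]}g^2d\mu_i\Big|\le Kb .$$

The integrals lie in $[0,K\tau]$, so condition 2 always holds with $b=\tau$. It is therefore no restriction, and it serves only to define a *memory length* $b$. Set
$$L=\log^+\min(b,\;n\tau/D).$$

Let $\Theta=\{g\in G:\|g\|_\infty\le B\}$, and let $\hat\alpha$ maximize $l$ over $\Theta$. The target may be any $\alpha^*$ such that $\|\alpha^*\|_\infty\le B$ and
$$E\int g\,(e^{\alpha}-e^{\alpha^*})\,d\mu=0,\qquad g\in G. \tag{2.1}$$
One choice is $\alpha$ itself. Another, when it satisfies the bound, is the maximizer of the expected log-likelihood over a linear model space containing $G$. Set $\delta=\|\alpha^*-\alpha\|_\infty$, $\rho=\min_{g\in\Theta}\|g-\alpha^*\|$ and
$$r^2=\rho^2+\frac{D(1+L)}{n\tau}+\frac{\delta D}{n}.$$

**Theorem 2.1**
*Suppose conditions 1 and 2 hold. Then*
$$E\|\hat\alpha-\alpha^*\|_n^2\le Cr^2,\qquad E\|\hat\alpha-\alpha^*\|^2\le C\Big(r^2+\frac{Db}{n\tau}\Big).$$
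*If the covariates are external, then $L$ may be replaced by zero in $r$.*

The last term of $r^2$ vanishes when the target is $\alpha$. The extra term for the theoretical norm accounts for covariate values that the sample misses. For instance, let a time-constant covariate take each of $D\le n/2$ values with probability $1/n$, and let $G$ be spanned by their indicators. On average a fixed fraction of these values is never seen, however large $\tau$ is.

Growth conditions remove both this term and the restriction to $\Theta$. Set $A=\sup_{g\in G\setminus\{0\}}\|g\|_\infty/\|g\|$ and $\rho_\infty=\inf_{g\in G}\|g-\alpha^*\|_\infty$. In the next statement everything except $B$ and $K$ may vary with $n$.

**Corollary 2.1**
*Suppose conditions 1 and 2 hold and that $A^2\log(2D)/n\to0$. Then $\|\hat\alpha-\alpha^*\|^2=O_P(r^2)$. If also $\|\alpha^*\|_\infty\le B-1$ and $A(r+\rho_\infty)\to0$, then, with probability tending to one, $\hat\alpha$ is the unique maximizer of $l$ over all of $G$.*

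This contains th. 2.2 of Huang & Stone. In their setting $\tau$ is fixed, and $\alpha$ and $\alpha^*$ are bounded, so a suitable $B$ exists. Our $D$, $\rho_\infty$ and $A$ have the orders of their $N_n$, $\rho_n$ and $A_n$, the last by their lem. 3.1. Their assumptions $A_n^2N_n/n\to0$ and $A_n\rho_n\to0$ thus imply those of the corollary, and $r^2=O(\rho_n^2+N_n/n)$.

### 2.2. Exact constants

In this subsection $\alpha^*=\alpha$. To compare constants we weight the squared error by the Fisher information. Set $\chi(x)=xe^x-e^x+1=x^2\int_0^1te^{tx}dt$, and define the deviance and the risk by
$$\operatorname{Dev}(a,a')=2\int e^{a'}\chi(a-a')\,d\mu,\qquad \mathcal R(\tilde\alpha)=\frac{E\operatorname{Dev}(\tilde\alpha,\alpha)}{n\tau}.$$
For $a$ near $\alpha$, the deviance $\operatorname{Dev}(a,\alpha)$ is approximately $\int(a-\alpha)^2e^\alpha d\mu$. For $a$ and $a'$ bounded by $B$, it lies between $e^{-B}V(a-a')$ and $e^BV(a-a')$.

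**Theorem 2.2**
*Suppose conditions 1 and 2 hold.*

(i) *The maximum likelihood estimate satisfies*
$$\mathcal R(\hat\alpha)^{1/2}\le\Big\{\frac{D(L+C)}{n\tau}\Big\}^{1/2}+C\rho .$$

(ii) *Take $b=\tau$. The randomized estimate $\check\alpha\in\Theta$ of section 5.2, which uses only the data, $G$, $B$ and $\tau$, satisfies*
$$\mathcal R(\check\alpha)^{1/2}\le\frac12\Big\{\frac{D[L+C\log(2+L)]}{n\tau}\Big\}^{1/2}+C\rho .$$

The estimate $\check\alpha$ is built from a running forecast $\beta$ of the log-intensities. Apart from a convex penalty, it maximizes $l(2g-\beta)$ in place of $l(g)$. The next result shows that neither leading constant can be reduced.

**Theorem 2.3**
*Let $n\ge1$, $D\ge2$ and $1\le b\le\tau$. There are a system with one state, a rule for generating the covariates and censoring times, and a space $G$ of dimension $D$ such that conditions 1 and 2 hold for every $\alpha\in\Theta$ and the following statements are true.*

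(i) *Every estimate $\tilde\alpha$, randomized or not, satisfies*
$$\sup_{\alpha\in\Theta}\mathcal R(\tilde\alpha)\ge\frac{(D-1)(L-C)}{4n\tau}.$$

(ii) *If $L\ge C$, then at $\alpha=0$,*
$$\mathcal R(\hat\alpha)\ge(1-CL^{-1/4})\frac{(D-1)L}{n\tau}.$$

*When $b=\tau$, there is also an example with identically distributed subjects in which* (i) *holds with $D-1$ replaced by $\lfloor D/2\rfloor/e$.*

In the following consequence of theorems 2.2 and 2.3, the outer suprema are over systems with at most $K$ states and spaces $G$ of dimension $D$. The inner suprema are over all laws $P$ satisfying condition 1 with $\alpha\in\Theta$.

**Corollary 2.2**
*Let $n$, $\tau$ and $D$ vary so that $D\to\infty$ and $L=\log\min(\tau,n\tau/D)\to\infty$. Then*
$$\sup_G\sup_P\mathcal R(\hat\alpha)\sim\frac{DL}{n\tau},\qquad \sup_G\inf_{\tilde\alpha}\sup_P\mathcal R(\tilde\alpha)\sim\frac{DL}{4n\tau}.$$

For fixed $D$ our upper and lower constants differ by the factor $D/(D-1)$. If the subjects are required to be identically distributed, we determine the order of the minimax risk but not its constant.

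### 2.3. Functional ANOVA models

Map the duration into $[0,1]$ by $t\mapsto t/(1+t)$, and let the covariates range over a fixed cube. Suppose that $\|\alpha\|_\infty\le B-1$. Suppose also that each $\alpha_{wy}$ is a specified sum of $p$-smooth functions of at most $d$ of these variables.

*Example (tensor product splines).* Build $G$ from the corresponding tensor products of splines of degree at least $p-1$, with $J$ equally spaced knots in each variable. Then $D$ has order $J^d$ and $\rho=O(J^{-p})$; see section 2.3 of Huang & Stone (1998). Balancing the terms in theorem 2.1 gives, as $n\tau\to\infty$,
$$E\|\hat\alpha-\alpha\|_n^2=O\big((n\tau)^{-2p/(2p+d)}\big)$$
for external covariates. This holds even for one subject with an arbitrary deterministic covariate path. For internal covariates the bound holds with $n\tau/(1+\log b)$ in place of $n\tau$. For fixed $\tau$, both bounds reduce to the rate $n^{-2p/(2p+d)}$ of Huang & Stone. Theorem 2.3 concerns the worst space of a given dimension, and it does not assert that the logarithm is needed for these smoothness classes.

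## 3. Preliminaries

The first lemma is deterministic. It bounds the values of a function by an exponential average.

**Lemma 3.1**
*Let $q$ and $Q$ be non-negative quadratic forms on $G$, and let $\pi_q$ be the probability measure on $3\Theta$ with Lebesgue density proportional to $e^{-q}$. Let $F$ be continuous on $3\Theta$, and suppose that*
$$F(u+v)+F(u-v)\ge2F(u)-2Q(v)\quad\text{whenever } u\pm v\in3\Theta .$$
*Then, for $u\in2\Theta$ and $0<s\le1/3$,*
$$F(u)\le q(u)+\log\int e^Fd\pi_q+D\log\frac1s+\int\Big(s^2Q-\frac q2\Big)d\pi_q .$$

*Proof.* Let $\nu$ be the law of $u+sv$ when $v$ has law $\pi_q$. It is supported in $3\Theta$. Since $\pi_q$ is symmetric, $\int F\,d\nu\ge F(u)-s^2\int Q\,d\pi_q$, and the Kullback–Leibler divergence of $\nu$ from $\pi_q$ is
$$D\log\frac1s+\int[q(u+sv)-q(v)]\,\pi_q(dv)=D\log\frac1s+q(u)-(1-s^2)\int q\,d\pi_q .$$
By Jensen's inequality, $\int F\,d\nu$ is at most this divergence plus $\log\int e^Fd\pi_q$. ∎

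Suppose now that $F$ and $Q$ are random and $q$ is not. If $Ee^{F(u)}\le1$ on $3\Theta$ and $s^2EQ\le q/2$, then taking expectations gives
$$E\sup_{2\Theta}(F-q)\le D\log(1/s). \tag{3.1}$$

Conditions 1 and 2 are assumed in the rest of this section. We first compare the two norms.

**Lemma 3.2**
*There is a random variable $\Delta\ge0$ with $E\Delta\le CbD$ such that $\bar V\le16V+\Delta$ and $V\le6\bar V+\Delta$ on $2\Theta$.*

*Proof.* Fix $u\in3\Theta$ and a subject $i$. Set $U(s,t)=\int_{(s,t]}u^2d\mu_i$ and $m=9B^2Kb$. Cut $[0,\tau]$ at non-random points into $j\ge0$ full pieces, on each of which $EU=2m$, and a last piece on which $EU\le2m$.

If $(s,t]$ is a piece, condition 2 gives $E[U(x,t)\mid\mathcal F_{ix}]\le3m$ for $s\le x\le t$. We have the identity
$$U(s,t)^k=k\int_s^tU(x,t)^{k-1}\,d_xU(s,x).$$
Induction on $k$, as in Khas'minskii's lemma, therefore yields
$$E[U(s,t)^k\mid\mathcal F_{is}]\le k!\,(3m)^{k-1}E[U(s,t)\mid\mathcal F_{is}].$$
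With $\eta=1/(9m)$ and $U=U(s,t)$, summing the exponential series gives
$$E[e^{-\eta U}\mid\mathcal F_{is}]\le1-\tfrac12\eta E[U\mid\mathcal F_{is}],\qquad E[e^{\eta U}\mid\mathcal F_{is}]\le1+\tfrac32\eta E[U\mid\mathcal F_{is}].$$

It follows that
$$Ee^{-\eta U(0,\tau)}\le e^{-\eta EU(0,\tau)/8},\qquad Ee^{\eta U(0,\tau)}\le e^{5\eta EU(0,\tau)}.$$
If $j=0$, this is seen by taking expectations. If $j\ge1$, condition successively on the pieces. The conditional means are at most $3m$, they are at least $m$ on full pieces, and $2mj\le EU(0,\tau)\le4mj$.

By independence of the subjects, $Ee^{F(u)}\le1$ for both $F=\eta(\bar V/8-V)$ and $F=\eta(V-5\bar V)$. Apply (3.1) with $q=\eta\bar V/16$ and $s^2=1/160$, taking $Q=\eta V$ in the first case and $Q=5\eta\bar V$ in the second. The suprema of $\bar V/16-V$ and $V-6\bar V$ over $2\Theta$ then have expectations at most $CD/\eta$. ∎

Write $dM=dN-e^\alpha d\mu$.

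**Lemma 3.3**
*There is a random variable $W\ge0$ with $EW\le DL/2+CD$ such that, for all $u\in2\Theta$ and $0<\eta\le1$,*
$$l(\alpha+u)-l(\alpha)\le W+V(u)/b \tag{3.2}$$
*and*
$$\int u\,dM\le W/\eta+C\eta V(u). \tag{3.3}$$

*Proof.* Set $F(u)=l(\alpha+u)-l(\alpha)$ and $W=\sup_{2\Theta}(F-V/b)$. The variable $e^{F(u)}$ is the terminal value of a non-negative local martingale starting at one, so $Ee^{F(u)}\le1$. Lemma 3.1 applies with $Q=e^{4B}V$, and we use it in two ways.

First take $q=0$ and $s^2=\min\{1/9,D/(n\tau)\}$. Then $s^2Q\le CD$ on $3\Theta$, so
$$EW\le\tfrac12D\log^+(n\tau/D)+CD.$$
Next take $q=\bar V/(16b)$ and $s^2=1/(32e^{4B}b)$. Lemma 3.2 gives $q\le V/b+\Delta/(16b)$ on $2\Theta$. By (3.1),
$$EW\le\tfrac12D\log b+CD.$$

These two bounds prove the claim about $EW$. Finally, $F(\eta u)\ge\eta\int u\,dM-C\eta^2V(u)$, so (3.3) follows from (3.2) applied to $\eta u$. ∎

An external covariate may have a long memory of its own. Given its path, however, the system forgets its past quickly. This leads to the following result, which is proved in the appendix.

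**Lemma 3.4**
*If the covariates are external, then* (3.3) *holds with a variable $W\ge0$ such that $EW\le CD$.*

We shall also use two elementary facts about the deviance. The first is the identity
$$l(a)-l(a')=\int(a-a')(dN-e^ad\mu)+\tfrac12\operatorname{Dev}(a,a'). \tag{3.4}$$
For the second, observe that $\psi_0(x)=\operatorname{sign}(x)\{2\chi(x)\}^{1/2}$ is smooth, with $\psi_0(0)=0$ and $\psi_0'(0)=1$. Since $\operatorname{Dev}(a,a')^{1/2}$ is the $L_2(\mu)$ norm of $e^{a'/2}\psi_0(a-a')$, we have, for arguments bounded by $B$,
$$\big|\operatorname{Dev}(a_1,a_1')^{1/2}-\operatorname{Dev}(a_2,a_2')^{1/2}\big|\le CV(a_1-a_2)^{1/2}+CV(a_1'-a_2')^{1/2}. \tag{3.5}$$

## 4. Proof of theorem 2.1

Choose $\bar g\in\Theta$ with $\|\bar g-\alpha^*\|=\rho$, and set $u=\hat\alpha-\bar g$. Because $\hat\alpha$ is a maximizer over a convex set,
$$\int u\,(dN-e^{\hat\alpha}d\mu)\ge0. \tag{4.1}$$
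Put $S(g)=\int g(e^\alpha-e^{\alpha^*})d\mu$. Then
$$e^{-B}V(u)\le\int u(e^{\hat\alpha}-e^{\bar g})d\mu\le\int u\,dM+S(u)+e^B\{V(u)V(\bar g-\alpha^*)\}^{1/2}. \tag{4.2}$$

For fixed $g\in G$, the variable $S(g)$ is a sum of independent terms, and it has mean zero by (2.1). The Cauchy–Schwarz inequality within each subject gives $ES(g)^2\le C\delta^2\tau\bar V(g)$. Expand in a basis that diagonalizes $\bar V$. This shows that $|S(g)|\le\Sigma\bar V(g)^{1/2}$ for all $g\in G$, where $E\Sigma^2\le C\delta^2\tau D$. By lemma 3.2,
$$S(u)\le4\Sigma V(u)^{1/2}+\Sigma\Delta^{1/2}.$$

Insert this bound and (3.3) in (4.2), taking for $\eta$ a small constant. We obtain
$$V(u)\le C\{W+\Sigma^2+\Sigma\Delta^{1/2}+V(\bar g-\alpha^*)\}.$$
Since $b\le\tau$ and $\delta\le2B$, it follows that $EV(u)\le Cn\tau r^2$. The first assertion now follows from the triangle inequality, and the second from lemma 3.2 and the triangle inequality. For external covariates, use lemma 3.4 in place of lemma 3.3. ∎

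*Proof of corollary 2.1.* We use the matrix Chernoff inequality (Tropp, 2012, th. 1.1) in the following form. Suppose independent non-negative definite $D\times D$ matrices have norms at most $x$, and their sum has the identity as its mean. Then the least eigenvalue of the sum is below $1/2$ with probability at most $De^{-1/(8x)}$.

In a basis orthonormal for $\|\cdot\|$, the contributions of the subjects to $\|\cdot\|_n^2$ satisfy these hypotheses with $x=KA^2/n$. Thus $\|g\|^2\le2\|g\|_n^2$ on $G$ with probability tending to one. Applying this to $u$ proves the first claim.

By comparison with a best uniform approximation to $\alpha^*$,
$$\|\hat\alpha-\alpha^*\|_\infty\le\rho_\infty+A(\|\hat\alpha-\alpha^*\|+K^{1/2}\rho_\infty).$$
Under the further assumptions this is $o_P(1)$, because $A\ge K^{-1/2}$. Hence, with probability tending to one, $\hat\alpha$ is interior to $\Theta$ and $l$ is strictly concave on $G$. ∎

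## 5. Proof of theorem 2.2

Let $\bar g$ be as in section 4, now with $\alpha^*=\alpha$, and set $\sigma^2=n\tau\rho^2$. We have shown that
$$EV(\hat\alpha-\bar g)\le C\{D(1+L)+\sigma^2\}. \tag{5.1}$$
Note also that $1+L\le b$.

### 5.1. Maximum likelihood

Let $u=\hat\alpha-\bar g$. By (3.4), (4.1) and (3.2),
$$\begin{aligned}\tfrac12\operatorname{Dev}(\hat\alpha,\bar g)&\le l(\hat\alpha)-l(\bar g)\\&=l(\alpha+u)-l(\alpha)+\int(e^\alpha-e^{\bar g})(e^u-1)\,d\mu\\&\le W+V(u)/b+C\{V(u)V(\bar g-\alpha)\}^{1/2}.\end{aligned}$$
Therefore, by (5.1),
$$E\operatorname{Dev}(\hat\alpha,\bar g)\le DL+C\big[D+\sigma^2+\sigma\{D(1+L)\}^{1/2}\big].$$
Completing the square and using (3.5) proves (i).

### 5.2. Construction of the improved estimate

For the rest of this section $b=\tau$. Set $\epsilon=1/(2+L)$. The construction has three steps.

*Pilot sample.* Assign each subject to a pilot sample with probability $\epsilon$, independently of everything else. Let $V_0$ be the part of $V$ due to the pilot subjects, and let $g_0$ maximize their log-likelihood over $\Theta$. Let $\mu'$, $V'$ and $l'$ refer to the remaining subjects, and let $l'_t$ be their log-likelihood up to time $t$. We regard the assignments and the whole pilot data as known at time zero. By independence, this does not change the intensities of the remaining subjects.

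Let $\pi_1=\pi_2$ be the law of $g_0+v$, where $v$ has the law $\pi_q$ of lemma 3.1 with $q=V_0/\tau$. Let $\pi_3$ be uniform on a fixed $\epsilon$-net of $\Theta$ for $\|\cdot\|_\infty$ with at most $(1+2B/\epsilon)^D$ points. All three measures are supported in $4\Theta$.

*Forecast.* Set
$$\kappa_1(x)=x,\qquad\kappa_2(x)=2x,\qquad\kappa_3(x)=\operatorname{sign}(x)(|x|-\epsilon)_+ .$$
We define a predictable array $\beta$ for the remaining subjects together with the functions
$$\Lambda_{jt}(g)=l'_t\big(\beta+\kappa_j(g-\beta)\big)-l'_t(\beta),\qquad j=1,2,3.$$
The value $\beta_{iwy}(t)$ is the root $x$ of
$$\sum_{j=1}^3\int e^{\Lambda_{j,t-}(g)}\Big[\exp\big\{\kappa_j\big(g_{wy}(Z_i(t))-x\big)\big\}-1\Big]\pi_j(dg)=0. \tag{5.2}$$
The appendix verifies that this defines $\beta$ uniquely and that $|\beta|\le4B$.

Consider the process $\sum_j\int e^{\Lambda_{jt}}d\pi_j$. Its jump at an event of $N_{iwy}$ is the left side of (5.2). Its derivative between events is a linear combination of such left sides. The process is therefore constant. Writing $\Lambda_j=\Lambda_{j\tau}$, we have
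$$\sum_{j=1}^3\int e^{\Lambda_j}d\pi_j=3. \tag{5.3}$$

*Final fit.* Set $\gamma=3+72e^B$ and
$$\operatorname{pen}(g)=\int(|g-\beta|-2\epsilon)_+^2\,d\mu'+V_0(g-\hat\alpha),$$
where $\hat\alpha$ is computed from the full sample. The estimate $\check\alpha$ maximizes over $\Theta$ the concave function
$$\Lambda_2(g)-\gamma\operatorname{pen}(g)=l'(2g-\beta)-l'(\beta)-\gamma\operatorname{pen}(g).$$

### 5.3. Error of the forecast

Set $T=D\log(2+L)+\sigma^2$. Since $\hat\alpha$ does not depend on the assignments, (5.1) gives
$$EV_0(\bar g-\hat\alpha)=\epsilon\,EV(\bar g-\hat\alpha)\le CT. \tag{5.4}$$

**Lemma 5.1**
*There is a random variable $W'$ with $EW'\le DL/2+CT$ such that*
$$\Lambda_j(g)\le W'+3V_0(g-\hat\alpha),\qquad g\in\Theta,\ j=1,2.$$

*Proof.* Apply lemma 3.1 to $F(v)=\Lambda_j(g_0+v)$, with $q=V_0/\tau$ and $Q=4e^{12B}V$. By (5.3),
$$\Lambda_j(g)\le\frac{V_0(g-g_0)}\tau+\log3+D\log\frac1s+\sup_{3\Theta}\Big(s^2Q-\frac{V_0}{2\tau}\Big). \tag{5.5}$$
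The pilot sample may be viewed as a sample of $n$ independent subjects, some of whom are never observed. Thus lemma 3.2 and theorem 2.1 apply to it, with $\epsilon\bar V$ in place of $\bar V$.

If $n\le D$, take $s^2=\min\{1/9,D/(n\tau)\}$. The supremum in (5.5) is then at most $CD$.

If $n>D$, apply lemma 3.2 to the full sample and to the pilot sample. By homogeneity, $\epsilon V\le96V_0+\Delta'$ on $3\Theta$, where $E\Delta'\le C\tau D$. Take $s^2=c\epsilon/\tau$ with $c$ small. The supremum is then at most $C\Delta'/\tau$.

In both cases the last three terms of (5.5) have total expectation at most $DL/2+CT$. For the first term,
$$\frac{V_0(g-g_0)}\tau\le3V_0(g-\hat\alpha)+\frac3\tau\{V(\hat\alpha-\alpha)+V_0(g_0-\alpha)\}.$$
The second summand has expectation at most $CT$, by theorem 2.1 for the two samples and the inequality $1+L\le\tau$. ∎

**Lemma 5.2**
*We have $E\operatorname{pen}(\bar g)\le CT$ and $-E\Lambda_2(\bar g)\le CT+C\sigma\{D(1+L)\}^{1/2}$.*

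*Proof.* Put $u=\bar g-\beta$, which is bounded and predictable. For any bounded predictable array $k$,
$$E\{l'(\beta+k)-l'(\beta)\}\ge E\int e^\beta(ke^u-e^k+1)\,d\mu'-C\sigma\{EV'(k)\}^{1/2}. \tag{5.6}$$
To see this, replace $dN$ by $e^\alpha d\mu'$ under the expectation, and then replace $e^\alpha$ by $e^{\bar g}$ using the Cauchy–Schwarz inequality.

If $k$ lies between $0$ and $u$, then $ke^u-e^k+1\ge\chi(k)\ge ck^2$. In that case (5.6) yields
$$cEV'(k)\le E\{l'(\beta+k)-l'(\beta)\}+C\sigma^2. \tag{5.7}$$
Take $k=u$ in (5.7). Lemma 5.1 with $j=1$ and (5.4) give
$$EV'(u)\le C\{D(1+L)+\sigma^2\}. \tag{5.8}$$

Next let $g_1$ be a point of the net within $\epsilon$ of $\bar g$, and take $k=\kappa_3(g_1-\beta)$. This lies between $0$ and $u$, and $|k|\ge(|u|-2\epsilon)_+$. By (5.3),
$$\Lambda_3(g_1)\le\log3+D\log(1+2B/\epsilon)\le CT.$$
Hence (5.7) gives
$$E\int(|u|-2\epsilon)_+^2\,d\mu'\le CT. \tag{5.9}$$
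Together with (5.4), this proves the first assertion.

Finally take $k=2u$ in (5.6). The integrand is $2e^{\bar g}(u-\sinh u)$, which has no quadratic term and is at least $-C|u|^3$. Moreover,
$$|u|^3\le3\epsilon u^2+C(|u|-2\epsilon)_+^2 .$$
The second assertion follows from (5.8) and (5.9). ∎

### 5.4. Error of the final fit

Keep $u=\bar g-\beta$, and set
$$v=\check\alpha-\bar g,\qquad \Gamma=\int e^{\bar g+u}\chi(2v)\,d\mu'.$$
By (3.4), the difference $\Lambda_2(\check\alpha)-\Lambda_2(\bar g)$ equals $\Gamma$ plus the derivative of $\Lambda_2$ at $\check\alpha$ in the direction $v$. By optimality of $\check\alpha$ and convexity of the penalty, this derivative is at least $\gamma\{\operatorname{pen}(\check\alpha)-\operatorname{pen}(\bar g)\}$. Lemma 5.1 now gives
$$\Gamma+(\gamma-3)\operatorname{pen}(\check\alpha)\le W'-\Lambda_2(\bar g)+\gamma\operatorname{pen}(\bar g). \tag{5.10}$$

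We compare the left side with $2\operatorname{Dev}(\check\alpha,\bar g)=\int4e^{\bar g}\chi(v)\,d\mu$. The latter integrand is always at most $2e^Bv^2$. Consider first the subjects outside the pilot sample. Where $|u|$ and $|u+v|$ are both at most $3\epsilon$, the integral formula for $\chi$ gives
$$4\chi(v)\le e^{9\epsilon}e^u\chi(2v).$$
Elsewhere,
$$v^2\le36\{(|u|-2\epsilon)_+^2+(|u+v|-2\epsilon)_+^2\}.$$
For the pilot subjects we use $v^2\le2(\check\alpha-\hat\alpha)^2+2(\bar g-\hat\alpha)^2$. Together these bounds show that
$$2\operatorname{Dev}(\check\alpha,\bar g)\le e^{9\epsilon}\Gamma+(\gamma-3)\{\operatorname{pen}(\check\alpha)+\operatorname{pen}(\bar g)\}.$$

Combine this with (5.10) and lemmas 5.1 and 5.2. Since $\epsilon L\le1$, we get
$$E\operatorname{Dev}(\check\alpha,\bar g)\le\tfrac14DL+CT+C\sigma\{D(1+L)\}^{1/2}.$$
Completing the square and using (3.5) proves (ii). ∎

## 6. Proof of theorem 2.3

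### 6.1. A covariate that conceals its effect

Set $m=\frac12\min(b,n\tau/D)$. Each subject has room for $\lfloor\tau/m\rfloor\ge D/n$ consecutive time windows of length $m$. Distribute $D-1$ windows among the subjects, and censor each subject when its windows end.

Set $h=B/2$. The covariate is a pair $(k,x)$, where $k$ is the label of the current window and $x\in[-h,h]$. Let $G$ consist of the functions
$$(k,x)\mapsto\theta_k+\zeta x .$$
Let $f$ be the density on $[-h,h]$ proportional to $\cos^2\{\pi\theta/(2h)\}$. Its Fisher information $I_0$ is finite.

Within a window, let $t\in[0,m]$ be the elapsed time and let $N$ count the events. Generate $x$ by the rule
$$e^{-x(t)}=\frac{\int e^\theta\mathcal E_{t-}(\theta)f(\theta)\,d\theta}{\int\mathcal E_{t-}(\theta)f(\theta)\,d\theta},\qquad \mathcal E_t(\theta)=\exp\Big\{\int_0^t(\theta+x)\,dN-\int_0^t(e^{\theta+x}-1)\,ds\Big\}. \tag{6.1}$$
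This makes $x(t)\in[-h,h]$ a fixed function of the earlier events in the window; see the appendix. For each $\alpha\in\Theta$ the windows are independent and have length at most $b$. Thus conditions 1 and 2 hold.

The argument for (5.3) shows that $\int\mathcal E_t(\theta)f(\theta)d\theta=1$ for all $t$. Now $\mathcal E_m(\theta)$ is the density of the process with log-intensity $\theta+x$ relative to a unit Poisson process. Draw $\theta_1,\ldots,\theta_{D-1}$ independently from $f$, and let the log-intensity be
$$\alpha_\theta(k,x)=\theta_k+x,$$
which belongs to $\Theta$. Then *the data have exactly the same law as when $\alpha=0$*. In the rest of this section, $E$ denotes expectation over both $\theta$ and the data.

**Lemma 6.1**
*Let $\psi(x)$ be either $\psi_0(x)$ or $2(e^{x/2}-1)$. Then, in each window,*
$$E\int_0^m\psi^2(\theta+x(t))\,dt\ge L-C.$$

*Proof.* We follow the proof of the van Trees inequality (Gill & Levit, 1995). Set $u_t=\theta+x(t)$. By (6.1), $Ee^{u_t}=1$. The derivative of $\log\{f(\theta)\mathcal E_{t-}(\theta)\}$ in $\theta$, with the path held fixed, is
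$$S_t=\frac{f'(\theta)}{f(\theta)}+N(t-)-\int_0^te^{u_s}ds .$$
Hence $ES_t^2=I_0+t$. Since $f(\pm h)=0$, integration by parts in $\theta$ gives $E\psi'(u_t)=-E\{\psi(u_t)S_t\}$.

For both choices of $\psi$ we have $\psi'\ge1-C|\psi|$ on $[-B,B]$. The Cauchy–Schwarz inequality therefore gives
$$E\psi^2(u_t)\ge(C+\sqrt t\,)^{-2}.$$
The integral of the right side over $[0,m]$ is at least $\log^+m-C$, and $\log^+m\ge L-\log2$. ∎

### 6.2. Arbitrary estimates

For real $a$ and $u$,
$$\chi(a)+e^u\chi(a-u)\ge(e^{u/2}-1)^2,$$
with equality at $a=u/2$. The loss $\operatorname{Dev}(\tilde\alpha,0)$ depends only on the data and any randomization. Its expectation is thus the same as under $\alpha=0$. Consequently,
$$n\tau\sup_{\alpha\in\Theta}\mathcal R(\tilde\alpha)\ge\tfrac12E\{\operatorname{Dev}(\tilde\alpha,0)+\operatorname{Dev}(\tilde\alpha,\alpha_\theta)\}\ge E\int(e^{\alpha_\theta/2}-1)^2d\mu .$$
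Lemma 6.1 proves (i).

For identically distributed subjects, use $\lfloor D/2\rfloor$ windows, each with its own parameters $\theta_k$ and $\zeta_k$. If $D$ is odd, add to $G$ the indicator of an unused label. Arrange the windows into $n$ schedules as before, and let each subject choose a schedule independently and uniformly. A given window is then run exactly once with probability at least $1/e$.

Independently for each $k$, let $(\theta_k,\zeta_k)$ be $(0,0)$ with probability $1/2$. Otherwise let $\zeta_k=1$ and draw $\theta_k$ from $f$. For a window that is run once, condition on the schedules chosen and on the parameters and data of all other windows. The preceding argument shows that this window contributes at least $(L-C)/4$ to the expected deviance. Summing over windows proves the last assertion of the theorem.

### 6.3. Maximum likelihood

Return to the first example. We show that $\hat\alpha$ is close to $\alpha_\theta$, and hence far from zero. Set $U=E\operatorname{Dev}(\alpha_\theta,0)$. Then $EV(\alpha_\theta)\le CU$, and lemma 6.1 gives $U\ge(D-1)(L-C)$.

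The coefficient $\hat\zeta$ of $x$ in $\hat\alpha$ satisfies $|\hat\zeta|\le2$. Write
$$v=\hat\alpha-\alpha_\theta=(\hat\zeta-1)\alpha_\theta+\phi,$$
where $\phi$ is constant on each window. Let $M_k$ be the total increment of $M$ in window $k$, and set $\Sigma^2=\sum_kM_k^2/m$. Then $E\Sigma^2\le CD$. By (4.2) with $\bar g=\alpha^*=\alpha_\theta$,
$$e^{-B}V(v)\le\int v\,dM\le3\Big|\int\alpha_\theta\,dM\Big|+\Sigma\{V(v)^{1/2}+3V(\alpha_\theta)^{1/2}\}.$$
Since $E(\int\alpha_\theta\,dM)^2\le CU$, it follows that
$$EV(v)\le C\{D+(DU)^{1/2}\}.$$

For $L\ge C$ we have $U\ge DL/4$, and so $EV(v)\le CUL^{-1/2}$. By (3.5),
$$\{E\operatorname{Dev}(\hat\alpha,0)\}^{1/2}\ge U^{1/2}(1-CL^{-1/4}).$$
The expectation on the left is also the expected deviance under $\alpha=0$. This proves (ii). ∎

## Appendix

*Proof of lemma 3.4.* Condition on all covariate paths and censoring times. For each subject, the state and duration together form a time-inhomogeneous Markov process. Every possible transition has intensity in $[e^{-B},e^B]$. Let $S_i$ be the first time at which subject $i$ is in a closed communicating class of the transition graph, with $S_i=\tau$ if this never happens. An absorbing state counts as a closed class.

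From any state there is a path of at most $K$ transitions into a closed class. Whatever the current duration, this path is completed in the next unit of time with probability at least $c$. Thus $E[(S_i-s)_+\mid\mathcal F_{is}]\le C$. The sample observed only up to the times $S_i$ therefore satisfies condition 2 with $b\le C$.

Now condition also on the histories up to the times $S_i$, and consider the sample observed only after these times. The subjects remain independent, and their intensities are unchanged. Absorbed subjects contribute nothing.

For any other subject, take two copies of its process in the same closed class, with arbitrary states and durations. Run them independently for half a unit of time. With probability at least $c$, the first stays where it is while the second travels to that state and remains there. During the next half unit, let them share a clock of rate $e^{-B}$ for one possible transition out of that state. With probability at least $c$, this clock rings before any other transition occurs. Their states and durations then agree, and the copies can be kept together.

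Repeating this attempt gives a coupling for which the expected time of disagreement is at most $C$. So the second sample also satisfies condition 2 with $b\le C$. Apply lemma 3.3 conditionally to each of the two samples, and add the resulting inequalities (3.3). ∎

*Existence of the processes in* (5.2) *and* (6.1). Regard $\Lambda=(\Lambda_1,\Lambda_2,\Lambda_3)$ as a triple of continuous functions on $4\Theta$, with the uniform norm. The left side of (5.2) is continuous and decreasing in $x$. It is non-negative at $-4B$ and non-positive at $4B$.

For $\Lambda$ in a bounded set, the term $j=1$ keeps its slope on this interval bounded away from zero. It is also Lipschitz in $\Lambda$ on such sets, uniformly in $Z_i(t)$. The root is therefore unique, and it is Lipschitz in $\Lambda$ on bounded sets.

Between events,
$$\frac{d}{dt}\Lambda_{jt}(g)=-\sum_{i,w,y}I_{iw}(t)e^{\beta_{iwy}(t)}\Big[\exp\big\{\kappa_j\big(g_{wy}(Z_i(t))-\beta_{iwy}(t)\big)\big\}-1\Big],$$
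where $i$ ranges over the subjects outside the pilot sample. The right side is bounded, measurable in $t$, and Lipschitz in $\Lambda$ on bounded sets. Picard iteration gives a unique adapted solution up to the next event. At that event $\Lambda_j(g)$ changes by the corresponding value of $\kappa_j(g-\beta)$.

There are almost surely finitely many events, no two of them simultaneous, so this defines $\Lambda$ on $[0,\tau]$. The root $\beta_{iwy}(t)$ is a measurable function of the pilot data, $\Lambda_{t-}$ and $Z_i(t)$, and is therefore predictable. The same argument, applied to $\log\mathcal E_t$ as a continuous function on $[-h,h]$, defines the covariate in (6.1). ∎
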